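# Complexity of hybrid conjugate gradient methods with Powell's restart on definable functions, and an application to regression analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben Hanachi, Sellami and Belloufi state that their LS–FR–PRP hybrid, with Powell's restart and the strong Wolfe line search, satisfies $\liminf\|g_k\|=0$ if the level set is bounded and the gradient is Lipschitz continuous. We remove the boundedness assumption, and prove rates, for objectives that are bounded below and definable in an o-minimal structure (for example, semialgebraic). The conjugate parameter may be any nonnegative number that gives a descent direction. A gradient of norm less than $\varepsilon$ is reached in $O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations. This improves to $O(\varepsilon^{-1}\log(1/\varepsilon))$ for bounded iterates, and to $O(\varepsilon^{1/\theta-2}\log(1/\varepsilon))$ under a Łojasiewicz inequality with exponent $\theta\in(1/2,1)$. The constants depend on the objective. For the original hybrid, definability cannot be omitted, and the three exponents are sharp when the Armijo constant is below $3/8$.

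**Mathematics Subject Classification.** 65K05, 90C26, 90C30, 03C64.

**Keywords.** Hybrid conjugate gradient method, Powell's restart, global convergence, complexity, o-minimal structure.

## 1. Introduction

Consider the unconstrained problem
$$\min\{f(x):x\in\mathbb R^n\},$$
where $f$ is continuously differentiable. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. A conjugate gradient (CG) method computes
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{1}$$
Throughout, $\alpha_k>0$ satisfies the strong Wolfe conditions
$$f_{k+1}-f_k\le\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k,\tag{2}$$
with $0<\delta\le\sigma<1$. The Liu–Storey, Fletcher–Reeves and Polak–Ribière–Polyak parameters are
$$\beta_k^{\rm LS}=\frac{g_k^Ty_{k-1}}{-g_{k-1}^Td_{k-1}},\qquad \beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}.$$

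Hybrid methods mix such formulas. The SCH method of Ben Hanachi, Sellami and Belloufi [3] uses
$$\beta_k=\delta_k\beta_k^{\rm LS}+\gamma_k\beta_k^{\rm FR}+(1-\delta_k-\gamma_k)\beta_k^{\rm PRP},\tag{3}$$
where $\gamma_k=1/2$ and $\delta_k$, obtained from a conjugacy condition, is clipped to $[0,1/2]$. It sets $d_k=-g_k$ whenever Powell's test [13] holds:
$$|g_k^Tg_{k-1}|\ge0.2\|g_k\|^2.\tag{4}$$
The main theorem of [3] asserts that $\liminf\|g_k\|=0$ if the level set is bounded and $\nabla f$ is Lipschitz near it. No rate is given.

The closest earlier results are the following. Gilbert and Nocedal [9] proved convergence of nonnegative PRP-type methods under sufficient descent and a bounded level set. Dai et al. [6] removed sufficient descent, and showed by an example that boundedness cannot be removed. Dai and Yuan [7] proved descent and convergence results for a three-parameter family with test (4). Das Gupta et al. [8] obtained rates for FR and PRP on strongly convex functions with exact searches. Chan–Renous-Legoubin and Royer [5], and more recently [10, 12], obtained nonconvex complexity bounds using restart rules or safeguards designed for that purpose.

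We show that, for definable objectives with Lipschitz gradient, the classical test (4) already suffices, whatever the nonnegative parameters. While the gradient norms stay in $[\varepsilon,\Gamma]$, every $O(\log(2\Gamma/\varepsilon))$ iterations decrease $f$ by $\varepsilon^2/L$, where $L$ is the Lipschitz constant (Theorem 3). This is the order of decrease guaranteed for one steepest descent step. For $f$ bounded below it yields the rates in the abstract (Theorem 4).

We assume no upper bound on $\beta_k$, no sufficient descent and no angle condition. The proof rests instead on an inequality for the variation of a definable map along a polygon (Theorem 2). We know of no earlier rate for this class of methods.

Section 2 contains the algorithm and its analysis. Section 3 gives the examples, Section 4 treats regression, and Section 5 concludes.

## 2. Method and algorithm

We study the following class.

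**Algorithm P**

- **Step 1.** Choose $x_0$. Set $k=0$ and $d_0=-g_0$.
- **Step 2.** If $g_k=0$, stop.
- **Step 3.** Find $\alpha_k>0$ satisfying (2), set $x_{k+1}=x_k+\alpha_kd_k$, and increase $k$ by one.
- **Step 4.** If (4) holds, set $\beta_k=0$. Otherwise choose any $\beta_k\ge0$ for which $-g_k+\beta_kd_{k-1}$ is a descent direction.
- **Step 5.** Compute $d_k$ by (1) and return to Step 2.

We call $k$ a *restart index* if $\beta_k=0$. We assume that the run is infinite, and put $N(\varepsilon)=\inf\{k:\|g_k\|<\varepsilon\}$.

If (4) fails, then
$$0.8\|g_k\|^2<g_k^Ty_{k-1}<1.2\|g_k\|^2.\tag{5}$$
Hence every convex combination (3) is positive. So SCH is an instance of Algorithm P as long as it produces descent directions, or is restarted when it does not. The same applies to the Hestenes–Stiefel, Dai–Yuan and conjugate descent parameters, and to all convex combinations of the six.

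### 2.1. The descent condition

Let $S=\{x:f(x)\le f(x_0)\}$. We shall use two assumptions.

**Assumption 1.** $f_*=\inf f>-\infty$, and $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for $x,y\in S$.

**Assumption 2.** $f$ is definable in an o-minimal structure on the real field.

Assumption 1 is weaker than the hypotheses of [3]. Assumption 2 holds for semialgebraic functions, and for functions composed from these, $\exp$ and $\log$ [15].

Under Assumption 1, let $x\in S$. The derivative of $t\mapsto f(x-t\nabla f(x))$ is at most $-(1-Lt)\|\nabla f(x)\|^2$ while the point stays in $S$. The point therefore stays in $S$ up to $t=1/L$, and integration gives
$$\|\nabla f(x)\|^2\le2L(f(x)-f_*).\tag{6}$$

We do not use the descent theorem of [3]. Its proof gives $g_k^Td_k\le-(1+\sigma)\|g_k\|^2$ for PRP, which is false after an exact search. Al-Baali's induction [1], applied with test (4) as in [7], gives a valid replacement.

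**Theorem 1.** *If $\sigma<5/12$, every convex combination (3), restarted by (4), satisfies*
$$g_k^Td_k\le-\frac{5-12\sigma}{5-6\sigma}\|g_k\|^2.$$

*Proof.* Put $r_k=-g_k^Td_k/\|g_k\|^2$ and $s=1.2\sigma<1/2$. Initially and at restarts, $r_k=1$. Otherwise, if $r_{k-1}>0$, then (5) gives $\beta_k\le1.2\max\{1,1/r_{k-1}\}\beta_k^{\rm FR}$. By (2), $|r_k-1|\le s\max\{1,r_{k-1}\}$. Induction gives $|r_k-1|\le s/(1-s)<1$, which implies the claim. □

This theorem only shows that SCH needs no extra restarts when $\sigma<5/12$. The analysis below allows every $\sigma<1$. Set
$$u_k=d_k/\|d_k\|,\qquad \ell_k=\|x_{k+1}-x_k\|,\qquad \mu_k=-g_k^Tu_k>0.$$
Conditions (2) give
$$f_k-f_{k+1}\ge\delta\mu_k\ell_k,\qquad \|y_k\|\ge(1-\sigma)\mu_k.\tag{7}$$
At a restart index, $\mu_k=\|g_k\|$. The second estimate below adapts the change-of-direction estimates of [6, 9].

**Lemma 1.** *If $k\ge1$ is not a restart index, then*
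$$\|y_{k-1}\|\ge0.8\max\{\|g_{k-1}\|,\|g_k\|\},\qquad \|u_k-u_{k-1}\|\le\frac{4(\mu_{k-1}+\mu_k)}{\|g_k\|}.\tag{8}$$

*Proof.* By (5), $\|y_{k-1}\|\ge0.8\|g_k\|$. Since (4) fails, also $\|y_{k-1}\|^2\ge\|g_{k-1}\|^2+0.6\|g_k\|^2$.

Put $c=\|g_k\|/\|d_k\|$ and write $u_k=-g_k/\|d_k\|+\tau u_{k-1}$, with $\tau\ge0$. Then $|\tau-1|\le c$, so
$$\|u_k-u_{k-1}\|\le2\min\{c,1\}\le4c/(1+c).$$
Taking the inner product of the expression for $u_k$ with $g_k$, and using (2), gives
$$c\|g_k\|=\mu_k+\tau g_k^Tu_{k-1}\le(1+c)(\mu_k+\mu_{k-1}).$$
Combining the last two displays proves the lemma. □

### 2.2. A variation inequality

An o-minimal structure is a collection of subsets of the spaces $\mathbb R^n$, called *definable*. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. A map is definable if its graph is. A *definable family* is jointly definable in its argument and finitely many real parameters.

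Derivatives, infima and other first-order constructions preserve definability. We use three further standard facts [14, Chapters 3 and 6]. All bounds in them are uniform over a definable family.

- **Monotonicity.** The domain of a definable function of one variable splits into boundedly many points and intervals. On each interval the function is constant or strictly monotone.
- **Cell decomposition.** If a definable planar set has finite vertical fibres, the horizontal axis splits into boundedly many points and intervals. Over each, the set consists of boundedly many disjoint continuous definable graphs.
- **Choice.** A point can be selected from each nonempty member of a definable family of sets, definably in the parameters.

In this subsection $x_0,\dots,x_m$ is an arbitrary polygon. Edge $j$ is $x_{j+1}-x_j=\ell_ju_j$, with $\ell_j>0$ and $\|u_j\|=1$.

**Theorem 2.** *For every definable family $\mathcal F$ of maps $\mathbb R^n\to\mathbb R^{n'}$ there is a constant $C_{\mathcal F}$ with the following property. Let $F\in\mathcal F$ be $\Lambda$-Lipschitz with $\|F\|\le1$. Suppose that the slopes $\phi_j=\|F(x_{j+1})-F(x_j)\|/\ell_j$ are positive, and that numbers $\eta_j\ge0$ satisfy*
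$$\|u_j-u_{j-1}\|\le\eta_{j-1}\phi_{j-1}+\eta_j\phi_j\qquad(0<j<m).\tag{9}$$
*Then*
$$\sum_j\|F(x_{j+1})-F(x_j)\|\le C_{\mathcal F}\Big(1+\Lambda\sum_j\eta_j\Big).$$

We call the left side the *variation* of the polygon. By scaling we may take $\Lambda=1$. We replace $\mathcal F$ by the definable family of all maps $F(Ax+b)$ that are $1$-Lipschitz and bounded by $1$, so that orthonormal coordinates can be chosen freely. Write $x=(t,z)\in\mathbb R\times\mathbb R^{n-1}$. The constants in Lemmas 2–4 depend only on $\mathcal F$.

**Lemma 2.** *There is $C_0$ such that, for $F\in\mathcal F$ and $t_0\le\dots\le t_m$,*
$$\sum_j\|F(t_{j+1},z_{j+1})-F(t_j,z_j)\|\le C_0\Big(1+\sum_j\|z_{j+1}-z_j\|\Big).$$

*Proof.* Let $h$ be a component of $F$. Each $h(\cdot,z)$ is continuous and has at most $Z$ intervals of monotonicity, with $Z$ uniform. Its variation on $(-\infty,t]$ is therefore
$$P(t,z)=\sup_{s_0\le\dots\le s_Z\le t}\ \sum_{i=1}^Z|h(s_i,z)-h(s_{i-1},z)|.$$
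Thus $0\le P\le2Z$, and $P$ is $2Z$-Lipschitz in $z$. Consequently
$$|h(t_{j+1},z_{j+1})-h(t_j,z_j)|\le P(t_{j+1},z_{j+1})-P(t_j,z_j)+(2Z+1)\|z_{j+1}-z_j\|.$$
Sum over $j$ and over the components. □

For $\rho>0$ define
$$\Phi(t,\rho)=\sup\left\{\frac{\|F(t'',z)-F(t',z)\|}{t''-t'}:\ t'<t<t'',\ \|z\|\le\rho\right\}\in[0,1].$$
These functions form a definable family. They are nondecreasing in $\rho$ and lower semicontinuous in $t$. Since $F$ is continuous, allowing $t''=t$ does not change the supremum.

**Lemma 3.** *There is $C_1\ge1$ such that, if $\Phi(\cdot,\rho)>\psi>0$ on $[a,b]$, then $\psi(b-a)\le C_1(1+\rho)$.*

*Proof.* For $t\in[a,b]$ choose $z(t)$, definably in all parameters, such that $\|z(t)\|\le\rho$ and, for some $t'<t<t''$,
$$\psi(t''-t')<\|F(t'',z(t))-F(t',z(t))\|\le2.$$
Put $G(t)=F(t,z(t))$. For an interval $J$, let $V(J)$ be the sum of the total variations of $G$ and $z$ on $J$. By monotonicity, $V([a,b])\le C'(1+\rho)$ with $C'$ uniform.

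We may assume $\psi(b-a)>4$. If $t\in[a+2/\psi,b-2/\psi]$, then $[t',t'']\subset[a,b]$, and
$$\psi(t''-t')\le\|z(t'')-z(t)\|+\|G(t'')-G(t')\|+\|z(t)-z(t')\|\le V([t',t'']).$$
The intervals $(t',t'')$ cover $[a+2/\psi,b-2/\psi]$. A minimal finite subcover splits into two families of disjoint intervals. Hence $\psi(b-a)-4\le2V([a,b])$. □

**Lemma 4.** *There is an integer $r$ with the following property. Let $t_0<\dots<t_r$, let $\rho_0,\dots,\rho_r>0$ be monotone, and suppose that $\Phi(t_i,\rho_i)>c_i$ for all $i$. Then, for some $i\ge1$,*
$$\Phi(t,\max\{\rho_{i-1},\rho_i\})>\min\{c_{i-1},c_i\}\quad\text{for all }t\in[t_{i-1},t_i].$$

*Proof.* Reflecting $t$ if necessary, assume that the $\rho_i$ are nondecreasing.

For each $\rho$ there are finitely many points near which $\Phi(\cdot,\rho)$ is neither constant nor strictly monotone. Apply cell decomposition to these points, and then monotonicity. We obtain a uniform integer $q$ and a partition of $(0,\infty)$ into at most $q$ points and intervals. On each part $I$ there are at most $q$ continuous functions $\tau_1<\tau_2<\cdots$ such that:

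- for $\rho\in I$, $\Phi(\cdot,\rho)$ is monotone on each interval complementary to the points $\tau_b(\rho)$;
- each $H_b(\rho)=\Phi(\tau_b(\rho),\rho)$ is monotone on $I$.

Suppose that the conclusion fails for every $i$. Fix $I$ and consider the indices $i\ge1$ with $\rho_i\in I$, which are consecutive.

The function $\Phi(\cdot,\rho_i)$ exceeds $\min\{c_{i-1},c_i\}$ at both ends of $[t_{i-1},t_i]$, but not at some interior point. From that point, move in a direction in which the function does not increase, until an endpoint or a point $\tau_b(\rho_i)$ is reached. Lower semicontinuity excludes the endpoints and gives a label $b_i$ with
$$t_{i-1}<\tau_{b_i}(\rho_i)<t_i,\qquad H_{b_i}(\rho_i)\le\min\{c_{i-1},c_i\}.$$

For two such indices $i<k$ we have
$$\tau_b(\rho_i)<t_i<\tau_b(\rho_k)\ \Longrightarrow\ H_b(\rho)>c_i\text{ for some }\rho\in(\rho_i,\rho_k).\tag{10}$$
Indeed, choose $\rho$ with $\tau_b(\rho)=t_i$. Then $H_b(\rho)=\Phi(t_i,\rho)\ge\Phi(t_i,\rho_i)$.

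If $b_i=b_k=b$, then (10) gives $H_b(\rho)>H_b(\rho_i)$ with $\rho>\rho_i$. So a label with nonincreasing $H_b$ occurs at most once.

If $b=b_{i+1}\le b_i$, then (10) applies with $k=i+1$. It gives $H_b(\rho)>H_b(\rho_{i+1})$ with $\rho<\rho_{i+1}$, so $H_b$ is nonincreasing.

The labels therefore fail to increase at most $q$ times, and $I$ accounts for at most $q(q+1)$ indices. Taking $r=q^2(q+1)+1$ gives a contradiction. □

In a finite real sequence, call index $i$ *visible from* $p$ if the $i$th term is at least as large as every term between $i$ and $p$, inclusive.

**Lemma 5.** *A sequence of $4^s$ terms has an index $p$ from which $s$ other indices, all on the same side of $p$, are visible.*

*Proof.* Select a largest term, discard it together with the shorter side, and repeat. At least $2s+1$ terms are selected. Each is maximal in an interval containing the last selected index $p$. At least $s$ of the others lie on one side of $p$. □

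*Proof of Theorem 2.* Put
$$W=17C_1,\quad R=4^{r+1},\quad s=2R,\quad B=2C_0+1,\quad V_0=4^s(B+2),\quad \eta=\frac1{5(s+1)W}.$$
We prove that a polygon of variation at least $V_0$ has $\sum\eta_j>\eta$. This suffices. Each edge contributes at most $2$ to the variation, so any polygon splits into pieces of variation in $[V_0,V_0+2)$ and a remainder of variation below $V_0$. Its variation is then at most $(V_0+2)(1+\sum\eta_j/\eta)$.

Suppose, to the contrary, that the variation is at least $V_0$ and $\sum\eta_j\le\eta$.

*Step 1: choice of a direction.* Form $4^s$ consecutive blocks of edges, each of variation at least $B$. Apply Lemma 5 to their largest slopes. After reversing the polygon if necessary, we obtain blocks $\mathcal B_0,\dots,\mathcal B_s$, in this order, all visible from $\mathcal B_s$.

Choose a steepest edge in each of them, and let $p$ be the one chosen in $\mathcal B_s$. Discard the edges after $p$, and take $u_p$ as the $t$-direction.

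Let $\psi_j$ be the least integer power of $2$ that is at least $\max_{j\le i\le p}\phi_i$. Then $\psi_j\le1$, and $\psi_j$ is nonincreasing in $j$. By (9),
$$\|u_j-u_p\|\le2\sum_{i=j}^p\eta_i\phi_i\le2\eta\psi_j.\tag{11}$$
Thus edge $j$ increases $t$ by at least $\ell_j/2$. It moves $z$ by at most $\ell_j\|u_j-u_p\|$.

*Step 2: light and heavy arcs.* Cut the polygon after each chosen edge, and after the last edge carrying each value of $\psi_j$. Call the pieces *arcs*. On an arc, $\psi_j$ has a constant value $\psi$, and each value occurs on at most $s+1$ arcs.

The last edge $j$ of an arc satisfies $\phi_j=\max_{j\le i\le p}\phi_i>\psi/2$. For a chosen edge this follows from visibility. For the others it follows from $\psi_{j+1}<\psi_j$.

The *weight* of an arc is $\psi$ times its length. The arc is *heavy* if its weight is at least $W$, and *light* otherwise. Summing a geometric series shows that the light edges $j\le i$ have total length at most $2(s+1)W/\psi_i$. By (11), the total movement of $z$ on light arcs is at most
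$$2\sum_{i\le p}\eta_i\phi_i\sum_{j\le i,\ j\text{ light}}\ell_j\le4(s+1)W\eta<1.\tag{12}$$

By Lemma 2, a block of light edges has variation at most $2C_0<B$. Hence each of $\mathcal B_0,\dots,\mathcal B_{s-1}$ meets a heavy arc. An arc meets at most two of these blocks, so there are at least $R$ heavy arcs.

Number the first $R$ heavy arcs in order. Let arc $i$ have value $\psi^{(i)}$, weight $w_i\ge W$ and final vertex $(t_i,z_i)$. By (11), $z$ moves by at most $2\eta w_i$ on this arc. Together with (12) and $4(s+1)+2R\le5(s+1)$, this gives
$$\|z_k-z_i\|\le\frac1W\max_{i<l\le k}w_l\qquad(i<k).\tag{13}$$
Also, by Step 1,
$$\psi^{(i)}(t_i-t_{i-1})\ge w_i/2\qquad(i\ge2).\tag{14}$$

Let $\ell$ be the length of the last edge of arc $i$. Along this edge, $F$ changes by more than $\psi^{(i)}\ell/2$, while $z$ moves by at most $2\eta\psi^{(i)}\ell\le\psi^{(i)}\ell/4$. Therefore, wherever the origin of $z$ is placed,
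$$\Phi(t_i,\rho)>\psi^{(i)}/4\quad\text{if }\|z_i\|\le\rho.\tag{15}$$

*Step 3: choice of an origin.* Apply Lemma 5 to $w_1,\dots,w_R$.

*Case 1.* There are indices $i_0<\dots<i_r$ visible from $i_0$. Place the origin at $z_{i_0}$ and put $\rho_k=w_{i_k}/W$.

*Case 2.* There are indices $i_0<\dots<i_{r+1}$ visible from $i_{r+1}$. We may take them consecutive among the visible indices, so that $w_{i_{k+1}}=\max_{i_k<l\le i_{r+1}}w_l$. Place the origin at $z_{i_{r+1}}$ and put $\rho_k=w_{i_{k+1}}/W$.

In both cases $\rho_0,\dots,\rho_r$ is monotone, $\|z_{i_k}\|\le\rho_k$ by (13), and $\max\{\rho_{k-1},\rho_k\}=w_{i_k}/W$. Recall that $\psi^{(i)}$ is nonincreasing. By (15) and Lemma 4, there is $i=i_k$, with $k\ge1$, such that
$$\Phi(\cdot,w_i/W)>\psi^{(i)}/4\quad\text{on }[t_{i_{k-1}},t_i]\supset[t_{i-1},t_i].$$
Lemma 3 and (14) now give
$$w_i/8\le C_1(1+w_i/W)\le2C_1w_i/W.$$
This contradicts $W=17C_1$. □

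### 2.3. Convergence analysis

We first recover the convergence theorem of [3] for the whole class, without definability. This short argument follows the pattern of [6, 9].

**Proposition 1.** *If $f\in C^1$ and the iterates of Algorithm P are bounded, then $\liminf\|g_k\|=0$.*

*Proof.* Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. By uniform continuity on a compact set, there is $h>0$ such that $\|y_k\|\ge\min\{0.8,1-\sigma\}\varepsilon$ implies $\ell_k\ge h$. By (7), each restart decreases $f$ by at least $\delta\varepsilon h$, so there are finitely many restarts.

Lemma 1 then gives $\ell_k\ge h$ for large $k$, and (7) gives $\sum\mu_k<\infty$. By (8), $u_k$ converges to a unit vector $u$. Hence $u^Tx_k\to\infty$, a contradiction. □

The next two theorems are the main results.

**Theorem 3.** *Under Assumptions 1 and 2 there is a constant $C\ge1$ such that every run of Algorithm P has the following property. If $0<\varepsilon\le\|g_j\|\le\Gamma$ for $k\le j\le k+m$, and $m\ge C\log_2(2\Gamma/\varepsilon)$, then*
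$$f_k-f_{k+m}\ge\varepsilon^2/L.$$
*For given $\delta$ and $\sigma$, one constant $C$ serves for all $f$ in a definable family and all $x_0$ and $L$ for which Assumption 1 holds.*

*Proof.* Extend the gradient from $S$ by McShane's formula
$$\tilde g_i(x)=\inf_{y\in S}\{\partial_if(y)+L\|x-y\|\},\qquad i=1,\dots,n.$$
The map $\tilde g$ is definable and $\sqrt nL$-Lipschitz, and it equals $\nabla f$ on $S$. Put
$$T(v)=\frac12\left(\frac{v}{\max\{1,\|v\|\}},\ \frac{v}{\max\{1,\|v\|\}^2}\right),\qquad F(x)=T(\tilde g(x)/\varepsilon).$$
The first entry is the projection onto the unit ball. The second is the identity inside the ball and the inversion outside. Both are $1$-Lipschitz. So $\|F\|\le1$, and $F$ is $\Lambda$-Lipschitz with $\Lambda=\sqrt nL/\varepsilon$. As $\varepsilon$, $L$, $x_0$ and the parameters of $f$ vary, these maps form one definable family $\mathcal F$.

Suppose that $f_k-f_{k+m}<\varepsilon^2/L$. By (7), a restart index $j$ with $k<j<k+m$ satisfies
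$$f_j-f_{j+1}\ge\delta(1-\sigma)\varepsilon^2/L.$$
From the polygon $x_k,\dots,x_{k+m}$ delete the edges that end at a restart index. With $A=2+1/(\delta(1-\sigma))$, at most $A$ edges are deleted and at most $A$ polygons remain.

For a remaining edge $j$, the second entry of $T$ and (8) give
$$\phi_j\ell_j\ge\frac{\varepsilon\|y_j\|}{2\|g_j\|\|g_{j+1}\|}\ge\frac{0.4\,\varepsilon}{\min\{\|g_j\|,\|g_{j+1}\|\}}.$$
Using (7), we obtain
$$\frac{4\mu_j}{\min\{\|g_j\|,\|g_{j+1}\|\}}\le\eta_j\phi_j,\qquad\text{where }\eta_j=\frac{10(f_j-f_{j+1})}{\delta\varepsilon}.$$
By Lemma 1, each remaining polygon satisfies (9). Moreover $\Lambda\sum\eta_j\le10\sqrt n/\delta$. By Theorem 2, each has variation at most $C_{\mathcal F}(1+10\sqrt n/\delta)$.

Call edge $j$ *ordinary* if $\|g_{j+1}\|\le2\|g_j\|$. On a remaining ordinary edge, (4) fails at $j+1$, so the cosine of the angle between $g_j$ and $g_{j+1}$ is below $0.4$. The first entry of $T$ then gives $\phi_j\ell_j\ge1/2$. The total number of ordinary edges is thus at most
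$$M=A+2AC_{\mathcal F}(1+10\sqrt n/\delta).$$
Every other edge more than doubles the gradient norm, so at most $\log_2(\Gamma/\varepsilon)$ of them occur in succession. Hence $m\le(M+1)\log_2(2\Gamma/\varepsilon)$. The theorem follows with $C=M+2$. □

Put $\Delta=f(x_0)-f_*$, $\Gamma_0=\sqrt{2L\Delta}$ and $f_\infty=\lim f_k$. For $0<\varepsilon\le\Gamma_0$, let $m(\varepsilon)=\lceil C\log_2(2\Gamma_0/\varepsilon)\rceil$.

**Theorem 4.** *Under Assumptions 1 and 2, every run of Algorithm P has the following properties.*

*(a) $\liminf\|g_k\|=0$, and*
$$N(\varepsilon)\le m(\varepsilon)\left(1+\frac{L\Delta}{\varepsilon^2}\right).$$
*Moreover, from some index on, any $m(\varepsilon)+1$ consecutive iterates include one with $\|g_k\|<\varepsilon$.*

*(b) If the iterates are bounded, then $N(\varepsilon)=O(\varepsilon^{-1}\log(1/\varepsilon))$.*

*(c) If $\|g_k\|\ge c(f_k-f_\infty)^\theta$ for all large $k$, where $c>0$ and $1/2<\theta<1$, then $N(\varepsilon)=O(\varepsilon^{1/\theta-2}\log(1/\varepsilon))$.*

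*(d) If $\|\nabla f\|^2\ge(2L/\kappa)(f-f_*)$ on $S$ for some $\kappa\ge1$, then $f_k-f_*$ is halved within $(1+\kappa)\lceil C\log_2\sqrt{8\kappa}\,\rceil$ iterations, starting from any $k$.*

*The implied constants in (b) and (c) may depend on the run.*

*Proof.* Theorem 3 gives a counting rule. Consider consecutive indices on which $\varepsilon'\le\|g_k\|\le\Gamma$ and over which $f$ decreases by at most $s$. For any integer $m\ge C\log_2(2\Gamma/\varepsilon')$, their number is at most
$$m(1+Ls/\varepsilon'^2).\tag{16}$$

(a) By (6), $\|g_k\|\le\Gamma_0$. Apply (16) with $s=\Delta$. The last assertion, and with it $\liminf\|g_k\|=0$, follows from Theorem 3 once $f_k-f_\infty<\varepsilon^2/L$.

(b) We use Kurdyka's inequality [11], in the concave and uniform form of [2] and [4, Lemma 6]. For a bounded sequence with $f_k$ decreasing strictly to $f_\infty$, it provides an index $k_0$ and a nonnegative, increasing, concave $C^1$ function $\zeta$ with
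$$\zeta'(f_k-f_\infty)\|g_k\|\ge1\qquad(k\ge k_0).$$
We apply the usual summation argument, as in [4], to groups of iterations.

Let $m=m(\varepsilon)$. Consider the windows $[k_0+im,k_0+(i+1)m]$, $0\le i\le I$, that end before $N(\varepsilon)$. Let $\varepsilon_i\ge\varepsilon$ be the least gradient norm in window $i$, and put $e_i=f_{k_0+im}-f_\infty$.

Theorem 3 gives $e_i-e_{i+1}\ge\varepsilon_i^2/L$. Since $\zeta'$ is nonincreasing, $\zeta'(e_i)\ge1/\varepsilon_{i-1}$ for $i\ge1$. By concavity,
$$L\big(\zeta(e_i)-\zeta(e_{i+1})\big)\ge\varepsilon_i^2/\varepsilon_{i-1}\ge2\varepsilon_i-\varepsilon_{i-1}.$$
Summation gives $I\varepsilon\le\Gamma_0+L\zeta(e_0)$. Since $N(\varepsilon)\le k_0+(I+2)m$, (b) follows.

(c) Disregard a fixed number of initial indices, and consider $k<N(\varepsilon)$. Indices with $s/2<f_k-f_\infty\le s$ satisfy $\|g_k\|\ge\max\{\varepsilon,c(s/2)^\theta\}$. By (16), for $s\le2\Delta$ there are $O(m(\varepsilon)s^{1-2\theta})$ of them. Summing over $s=2^j\varepsilon^{1/\theta}$, $j\ge1$, gives $O(m(\varepsilon)\varepsilon^{1/\theta-2})$. Rule (16), with $\varepsilon'=\varepsilon$, gives the same bound for the indices with $f_k-f_\infty\le\varepsilon^{1/\theta}$.

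(d) While $s/2<f_k-f_*\le s$, we have $Ls/\kappa\le\|g_k\|^2\le2Ls$. Apply (16). □

**Remark.** Suppose that $f$ is real analytic and the iterates are bounded. Multiply $f$ by a compactly supported semialgebraic $C^2$ function equal to $1$ near the iterates. The run is unchanged, and the product satisfies Assumptions 1 and 2, because restricted analytic functions are definable [15]. Łojasiewicz's inequality gives the hypothesis of (c) for some $\theta<1$ (see [11]). Under the hypotheses of [3], therefore, every analytic objective has $N(\varepsilon)=o(1/\varepsilon)$.

## 3. Worst-case examples

Both examples concern SCH itself. Whenever (3) is used in them, $g_{k-1}^Td_{k-1}=-\|g_{k-1}\|^2$. Thus $\beta_k^{\rm LS}=\beta_k^{\rm PRP}$, and for any $\delta_k$,
$$\beta_k=\frac{\|g_k\|^2-\frac12g_k^Tg_{k-1}}{\|g_{k-1}\|^2}.\tag{17}$$

### 3.1. Definability cannot be omitted

Failure of PRP-type methods on unbounded level sets goes back to [6]. Here we must also avoid triggering (4).

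**Proposition 2.** *There is a bounded $f\in C^\infty(\mathbb R^3)$ with bounded Hessian on which SCH has a run with $\|g_k\|=1$ for all $k$. The run satisfies (2) for all $0<\delta\le\sigma<1$.*

*Proof.* Choose orthogonal unit vectors $g_0,g_1$, and define the directions by (1) and (17). For $k\ge2$ choose a unit vector $g_k$ with
$$g_k^Td_{k-1}=0,\qquad g_k^Tg_{k-1}=-1/10.$$
Then $\beta_1=1$ and $\beta_k=21/20$ for $k\ge2$. Also $g_k^Td_k=-1$ and $\|d_k\|^2=1+\beta_k^2\|d_{k-1}\|^2$. The choice is possible because the projection of $g_{k-1}$ onto the plane $d_{k-1}^\perp$ has length $(1-\|d_{k-1}\|^{-2})^{1/2}\ge1/\sqrt2$.

We have $\|d_k\|\ge(21/20)^k$ and, as in Lemma 1, $\|u_k-u_{k-1}\|\le2/\|d_k\|$. Hence $u_k$ converges to a unit vector $u$.

Put $x_0=0$ and $x_{k+1}=x_k+\ell_ku_k$, choosing $\ell_k\in[1,2]$ so that no point is repeated. Eventually $u^Tx_k$ increases by at least $1/2$ at each step. So the balls of some fixed radius $\rho>0$ about the $x_k$ are disjoint.

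Let $\chi$ be smooth, supported in $\|x\|<\rho$, and equal to $1$ near $0$. Define
$$\alpha_k=\frac{\ell_k}{\|d_k\|},\qquad f_k=\sum_{j\ge k}\alpha_j,\qquad f(x)=\sum_k\chi(x-x_k)\big(f_k+g_k^T(x-x_k)\big).$$
This function and its Hessian are bounded, and it has the prescribed values and gradients. Since $f_{k+1}-f_k=\alpha_kg_k^Td_k$ and $g_{k+1}^Td_k=0$, conditions (2) hold. Test (4) never holds. □

### 3.2. The exponents are sharp

We write $\asymp$ for equality up to positive constant factors.

**Proposition 3.** *Let $\delta<3/8$. In each case below there are a function on $\mathbb R^3$ satisfying Assumptions 1 and 2 and a run of SCH with the stated properties.*

*(i) For any $\nu>0$: $N(\varepsilon)\asymp\varepsilon^{-(2+\nu)/(1+\nu)}$.*

*(ii) For any $\theta\in(1/2,1)$: $S$ is bounded, $\|g_k\|\asymp(f_k-f_\infty)^\theta$, and $N(\varepsilon)\asymp\varepsilon^{1/\theta-2}$.*

Part (ii) shows that the exponent in Theorem 4(c) cannot be lowered. Letting $\nu\to0$ and $\theta\to1$ shows the same for (a) and (b).

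*Proof.* In $\mathbb R^2$ put
$$v_0=\tfrac12(3,\sqrt2),\quad v_1=\tfrac12(1,-\sqrt2),\quad \pi_0=v_0-v_1,\quad \pi_1=2v_1.$$
Then $\|\pi_i\|^2=3$ and $\pi_0^T\pi_1=-1$. Define $Q(0)=0$ and
$$Q(av_0+bv_1)=\frac54a^2+\frac34b^2+\frac{ab(b^2-a^2)}{2(a^2+b^2)}\ge\frac{a^2+b^2}2.$$
The function $Q$ is even, homogeneous of degree two and smooth away from $0$, so its gradient is Lipschitz. Differentiation gives $\nabla Q(v_i)=\pi_i$.

Let $f(t,z)=h(t)+Q(z)$. For (i), take $h(t)=(1+t^2)^{-\nu/2}$ and $J=[t_0,\infty)$, with $t_0$ large. For (ii), take $h(t)=|t|^p$, where $p=1/(1-\theta)>2$, and $J=[t_0,0)$, with $|t_0|$ small.

On $J$ we have $h'<0$ and $|h''|\le\omega$, where the choice of $t_0$ makes $\omega$ as small as we wish. We may also assume that $t+4|h'(t)|\in J$ for $t\in J$.

*One cycle.* Suppose that the method starts or restarts at $x=(t,\xi\lambda v_0)$, where $\lambda=-h'(t)$ and $\xi$ is near $1$. Then $d=-g=\lambda(1,-\xi\pi_0)$. A step of size $1$ gives
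$$x'=(t+\lambda,\xi\lambda v_1),\qquad g'=\lambda(-r,\xi\pi_1),\qquad r=h'(t+\lambda)/h'(t).$$
By (17),
$$\beta=\frac{r^2+3\xi^2-\frac12(r-\xi^2)}{1+3\xi^2},\qquad d'=\lambda\big(r+\beta,\ -\xi(\beta v_0+(2-\beta)v_1)\big).$$
A step of size $1/(2-\beta)$ then gives $x''=(t'',-\xi''|h'(t'')|v_0)$, where
$$\xi''=\frac{\xi\beta}{2-\beta}\cdot\frac{h'(t)}{h'(t'')}.$$

Throughout the cycle, $h'=-\lambda(1+O(\omega))$. Divide the following quantities by $\lambda^2$. As $\xi\to1$ and $\omega\to0$, uniformly in $t$:

- each of the two decreases of $f$ tends to $3/2$;
- $g^Td$ and $g'^Td'$ tend to $-4$;
- $g'^Td$, $g''^Td'$ and $g'^Tg$ tend to $0$;
- $g''^Tg'$ tends to $2$, and all squared gradient norms tend to $4$.

Both step sizes tend to $1$, and $4\delta<3/2$. So there is $\eta>0$ such that, for $|\xi-1|\le\eta$ and small $\omega$, both steps satisfy (2). Moreover (4) fails at $x'$ and holds at $x''$. Since $Q$ is even, the same construction applies at $x''$.

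*Infinitely many cycles.* In the limit $\omega\to0$,
$$\beta=1+\frac{\xi^2-1}{2(1+3\xi^2)},\qquad \xi''=\frac{\xi\beta}{2-\beta}.$$
For small $\omega$, therefore, $\xi=1+\eta$ gives $\xi''>1+\eta$, and $\xi=1-\eta$ gives $\xi''<1-\eta$.

Consider the initial values in $[1-\eta,1+\eta]$ whose orbits first leave this interval at the top. Such an orbit never equals $1-\eta$ beforehand, so by continuity these values form a relatively open set. The same holds for the bottom. The two sets are disjoint and nonempty. By connectedness, some orbit never leaves.

*The rates.* Along this run, $\|g_k\|\asymp|h'(t_k)|\asymp t_{k+1}-t_k$, and $h'$ varies by a bounded factor on each step. Hence $k\asymp\int_{t_0}^{t_k}dt/|h'(t)|$.

In (i) this gives $t_k\asymp k^{1/(2+\nu)}$ and $\|g_k\|\asymp k^{-(1+\nu)/(2+\nu)}$. In (ii) it gives $|t_k|\asymp k^{-1/(p-2)}$, with $f_k\asymp|t_k|^p$ and $\|g_k\|\asymp|t_k|^{p-1}$. Since $(p-2)/(p-1)=2-1/\theta$, both claims follow. □

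## 4. Application to regression analysis

For data $(a_i,b_i)\in\mathbb R^n\times\mathbb R$, $1\le i\le M$, and a loss $\varrho\ge0$, consider
$$f(x)=\sum_{i=1}^M\varrho(a_i^Tx-b_i).\tag{18}$$
Let $A\ne0$ be the matrix with rows $a_i^T$.

The level set is unbounded whenever $A$ has a nontrivial kernel. For a bounded loss with $\varrho(0)=0$, it can be unbounded even at full column rank. Indeed, if $n\ge2$, $a_1\neq0$ and $f(x_0)\ge(M-1)\sup\varrho$, then $S$ contains the hyperplane $a_1^Tx=b_1$. The theorem of [3] does not apply in these cases.

**Corollary 1.** *Let $\varrho\ge0$ be definable with an $L_\varrho$-Lipschitz derivative, and put $L=L_\varrho\|A\|^2$. Every run of Algorithm P on (18) satisfies*
$$N(\varepsilon)\le C'\left(1+\frac{Lf(x_0)}{\varepsilon^2}\right)\log\left(2+\frac{Lf(x_0)}{\varepsilon^2}\right),$$
*where $C'$ depends only on $\varrho,n,M,\delta$ and $\sigma$.*

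*Proof.* As the data vary, the functions (18) form one definable family. They satisfy Assumption 1 with $\Delta\le f(x_0)$. Apply Theorem 4(a) and the uniformity in Theorem 3. If $\varepsilon>\Gamma_0$, then $N(\varepsilon)=0$ by (6). □

The corollary covers the least squares, Huber and logistic losses, and the nonconvex Cauchy, Geman–McClure, Welsch and Tukey losses. Nonconvex regression motivated the modified restart rule of [5]. Corollary 1 gives a bound for such problems with the classical rule (4).

## 5. Conclusion

For definable objectives that are bounded below and have a Lipschitz gradient on the level set, Powell's restart and the strong Wolfe conditions give the standard worst-case orders of steepest descent, up to one logarithm. This holds for every nonnegative choice of $\beta_k$ that preserves descent. The $O(\varepsilon^{-2}\log(1/\varepsilon))$ bound needs no bounded level set, and for SCH with $\delta<3/8$ the exponents are sharp.

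The bounds count iterations rather than function evaluations. The constant $C$ produced by the proof is very large, and it depends on the dimension and on the definable family. We have not determined whether the logarithm in Theorem 4 is necessary.

## References

[1] M. Al-Baali, Descent property and global convergence of the Fletcher–Reeves method with inexact line search. *IMA J. Numer. Anal.* **5** (1985) 121–124.

[2] H. Attouch, J. Bolte, P. Redont and A. Soubeyran, Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka–Łojasiewicz inequality. *Math. Oper. Res.* **35** (2010) 438–457.

[3] S. Ben Hanachi, B. Sellami and M. Belloufi, A new family of hybrid conjugate gradient method for unconstrained optimization and its application to regression analysis. *RAIRO-Oper. Res.* **58** (2024) 613–627.

[4] J. Bolte, S. Sabach and M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.* **146** (2014) 459–494.

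[5] R. Chan–Renous-Legoubin and C.W. Royer, A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. *EURO J. Comput. Optim.* **10** (2022) 100044.

[6] Y.H. Dai, J. Han, G. Liu, D. Sun, H. Yin and Y. Yuan, Convergence properties of nonlinear conjugate gradient methods. *SIAM J. Optim.* **10** (1999) 345–358.

[7] Y.H. Dai and Y. Yuan, A three-parameter family of nonlinear conjugate gradient methods. *Math. Comp.* **70** (2001) 1155–1167.

[8] S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530 (2023).

[9] J.C. Gilbert and J. Nocedal, Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.* **2** (1992) 21–42.

[10] M. Kimiaei and S. Babaie-Kafaki, Safeguarded learning-assisted nonlinear conjugate gradient methods. arXiv:2611.25707 (2026).

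[11] K. Kurdyka, On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* **48** (1998) 769–783.

[12] H. Mohammad, M.S. Muhammad, K. Mohammed and H. Choi, A family of spectral restart conjugate gradient methods with iterative complexity, and their applications to image restoration. arXiv:2612.02940 (2026).

[13] M.J.D. Powell, Restart procedures for the conjugate gradient method. *Math. Program.* **12** (1977) 241–254.

[14] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press (1998).

[15] L. van den Dries and C. Miller, Geometric categories and o-minimal structures. *Duke Math. J.* **84** (1996) 497–540.
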